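# REDUCING HALLUCINATIONS WITH A NEAR-OPTIMAL NUMBER OF INVALIDITY QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative model fitted by maximum likelihood may produce invalid outputs. We determine, up to logarithmic factors, how many invalidity queries are needed to prevent this in powerful exponential families. For a $k$-dimensional family with an everywhere finite partition function, $\widetilde O\big(\frac1\alpha(\frac k\epsilon+\frac1{\epsilon^2})\big)$ queries suffice to find a member with hallucination rate at most $\alpha$ and loss within $\epsilon$ of optimal. We prove a matching lower bound for Gaussians. The algorithm runs in polynomial time and calls a rejection sampler $\widetilde O(k/\epsilon+1/\epsilon^2)$ times. The previous bound was $\widetilde O(k^2\epsilon^{-2}\log^2(1/\alpha))$ calls, and it required two-sided covariance bounds, which we remove. If the partition function is not finite everywhere, exponentially many queries can be necessary.

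## 1 INTRODUCTION

Generative models are used to write programs, propose molecules and draft clinical notes. In each of these uses an invalid output can do harm. A compiler, a simulator or an expert can recognize such an output, but every check has a cost, so it matters how many checks training requires.

We study this cost in the distribution learning model of Hanneke et al. (2018). The learner has data in a space $X$, a parametric family $\{p_\theta\}$, and a membership oracle for an unknown *hallucination set* $S\subseteq X$. Writing $\mathcal L$ for the average negative log-likelihood of the data, it must solve

$$\mathrm{OPT}=\min\{\mathcal L(\theta):\ p_\theta(S)\le\alpha\}.\tag{1}$$

We call $p_\theta(S)$ the *rate* of the model. The constraint is non-convex, and the problem is intractable in general.

The paper *Reducing Hallucinations in Generative Models through Truncated Statistics*, cited below as [RH], identified a tractable case. It calls a family *powerful* if the rate can be divided by any factor $r>1$ at a cost of at most $\log r$ in loss. Its main theorem (Theorem 16) covers powerful exponential families whose sufficient statistic $T$ satisfies

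$$\lambda I\preceq\operatorname{Cov}_{p_\theta}[T]\preceq LI\quad\text{for all }\theta.\tag{2}$$

For fixed $\lambda$ and $L$, it reaches rate $(1+\epsilon)\alpha$ with $\widetilde O(k^2\epsilon^{-2}\log^2(1/\alpha))$ calls to a sampler of invalid outputs. No query lower bound accompanies this result. Moreover, (2) fails for every family on a finite domain, including log-linear models of bounded-length text.

**Central question.** *What is the query complexity of (1) for powerful families, and which regularity assumptions are needed?*

### 1.1 OUR RESULTS

Throughout, $\alpha,\epsilon\in(0,1)$ and

$$\ell=\log(e/\alpha),\qquad \Lambda=\log(2k\ell/\epsilon).$$

In our bounds, $\widetilde O$ hides only powers of $\Lambda$. A *call* is one run of rejection sampling, cut off after $\lceil1/\alpha\rceil$ invalidity queries (Section 2.1). Our main result is stated formally as Theorem 12.

**Theorem 1** (Generation with few queries, informal)**.** *For every powerful exponential family with natural parameter space $\mathbb R^k$, a polynomial-time algorithm finds $\hat\theta$ with $\mathcal L(\hat\theta)\le\mathrm{OPT}+\epsilon$ and $p_{\hat\theta}(S)\le\alpha$ using $\widetilde O(k/\epsilon+1/\epsilon^2)$ calls. If models may abstain, the same holds without powerfulness and for any open natural parameter space.*

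The comparison with the earlier theorem is as follows.

| | [RH] | This paper |
|---|---|---|
| Covariance bounds (2) | required | not required |
| Calls | $\widetilde O(k^2\epsilon^{-2}\log^2(1/\alpha))$ | $\widetilde O(k/\epsilon+1/\epsilon^2)$ |
| Dependence of calls on $\alpha$ | polynomial in $\log(1/\alpha)$ | polynomial in $\log\log(1/\alpha)$ |
| Dependence of calls on conditioning | polynomial | none |
| Rate of the output | $(1+\epsilon)\alpha$ | $\alpha$ |

The informal theorem of [RH] measures accuracy by the loss, as we do. Its formal theorem uses the KL divergence between truncated distributions. Corollary 15 gives that guarantee too, with fewer calls than [RH].

The bound is optimal up to logarithmic factors, even for powerful instances satisfying (2) with $\lambda=L=1$.

**Theorem 2** (Query lower bound)**.** *There is an absolute constant $c>0$ such that the following holds for $k\ge1$ and $\alpha,\epsilon\in(0,c)$. Take the family $\mathcal N(\theta,I_k)$ and the single data point $0$. Suppose an algorithm makes at most $Q$ adaptive invalidity queries at arbitrary points. Suppose that for every measurable $S\subseteq\{x:e_1^\top x<0\}$, with probability at least $3/4$, its output has loss at most $\mathrm{OPT}+\epsilon$ and rate at most $(1+\epsilon)\alpha$. Then*

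$$Q\ge\frac c\alpha\Big(\frac k\epsilon+\frac1{\epsilon^2}\Big).$$

For learning without abstention, Theorem 1 assumes powerfulness at every level and the parameter space $\mathbb R^k$. Neither assumption can be dropped.

**Theorem 3** (Limits of powerful models)**.** *Let $k\ge2$ and $\alpha=1/4$. In each of the following cases there is a $k$-dimensional exponential family for which finding a member with loss at most $\mathrm{OPT}+1$ and rate at most $1/3$, with probability $3/4$, takes at least $2^{k-1}$ queries.*

1. *The family is promised to be powerful, and its natural parameter space is open and bounded.*
2. *The domain is finite, and the family is promised to be $\beta$-powerful for every $\beta\ge\beta_0$, where $\beta_0>0$ is arbitrary.*

### 1.2 OUR TECHNIQUES

We take three ideas from [RH]. The truncated loss $\mathcal L(\theta)+\log p_\theta(S)$ is convex. It is useful to minimize it over sublevel sets of $\mathcal L$. In a powerful family it does not increase along a certain direction, with which a random vector is noticeably correlated.

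**Logistic Cuts.** We keep a log-concave weight on candidate parameters and generate from its centroid. After each hallucination we multiply the weight by a logistic function. The reciprocal of this function is affine in a likelihood ratio, so its expectation is determined exactly by the rates of the candidate and of the current model. No moment bound on $T$ is needed. A smoothed form of Grünbaum's inequality keeps the total weight from growing. As a result, the cumulative rate exceeds that of a good candidate by only $O(k\Lambda)$.

**Learning a Segment.** The centroid lies inside the sublevel set, whereas the constraint calls for a point on its boundary. We therefore put the weight on *segments* that start in the set and leave it, and we generate from the point where the mean segment crosses the boundary. The weak correlation of the random vector then affects only a volume ratio, and so costs only a logarithm.

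**Algorithmic Overview.** For a given loss budget, this process yields models of small average rate. A multiscale test extracts one feasible model. An outer search finds the budget, using high accuracy only in its last steps.

### 1.3 RELATED WORK

**Generative Models and Hallucinations.** Kalai & Vempala (2024) and Wu et al. (2025) give statistical obstacles to avoiding hallucinations from training data alone. De et al. (2015) and Kalavasis et al. (2026) learn to sample satisfying assignments, using generated points as negative examples. Their setting is realizable, whereas the data in (1) are arbitrary.

**Active Learning with Queries.** Hanneke et al. (2018) give improper learners for bounded losses and show that proper learning can take exponentially many queries. Rittler & Chaudhuri (2024) reduce the query cost when the model class is well specified or the valid set is simple. The closest work is [RH], which has the best previous bound we know for (1).

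**Truncated Statistics.** Efficient estimation from truncated samples was developed by Daskalakis et al. (2018) and extended to exponential families by Lee et al. (2023). Karatapanis et al. (2025) obtain polynomial dependence on the inverse survival mass. These works use projected stochastic gradient descent.

**Centroid Methods.** Cutting planes were used to learn halfspaces by Maass & Turán (1994), and centroid cuts were implemented through sampling by Bertsimas & Vempala (2004). Our update is closest to that of Paes Leme et al. (2022), who query the centroid of a log-concave density and multiply the density by an affine factor. That factor requires bounded gradients, which the logistic factor does not. Comparison with a shrunken copy of the domain follows Blum & Kalai (1999). Our selection step is a form of Levin's work investment strategy (see Goldreich, 2017).

## 2 PRELIMINARIES

Consider a minimal exponential family with carrier $h$, statistic $T:X\to\mathbb R^k$ and open natural parameter space $\Theta$. Let $\bar T$ be the mean of $T$ over the data, and put $z(x)=T(x)-\bar T$. After dropping an additive constant from the loss,

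$$\mathcal L(\theta)=\log\int h\,e^{\theta^\top z},\qquad p_\theta=h\,e^{\theta^\top z-\mathcal L(\theta)},$$

with $\mathcal L=+\infty$ outside $\Theta$.

As in [RH], the unconstrained minimizer $\theta_0$ exists and is given, and we can evaluate $\mathcal L$ and $T$. Put $\mathcal L_0=\mathcal L(\theta_0)$. The function $\mathcal L$ is convex, lower semicontinuous, smooth on $\Theta$, and has a unique minimizer. Hence, for $b>\mathcal L_0$, the set

$$K_b=\{\theta:\mathcal L(\theta)\le b\}$$

is a compact convex body in $\Theta$, and $\mathcal L=b$ on its boundary.

We count arithmetic operations on real numbers. Let $R\ge2$ be a known bound on $\|\theta-\theta_0\|$ and $\|\nabla\mathcal L(\theta)\|$ over $K_{\mathcal L_0+2\ell}$. It affects only the running time, through $\log R$. Under (2), $R=2+2\sqrt{\ell/\lambda}+2\sqrt{L\ell}$ suffices.

**Fact 4** (Lovász & Vempala, 2007, Section 5)**.** *Marginals and tail integrals of integrable log-concave functions are log-concave. Let a real random variable $r$ have a log-concave density and variance $\sigma^2$. Then its density is at most $1/\sigma$, its fourth central moment is $O(\sigma^4)$, and $\mathbb P[r\ge\mathbb Er]\ge1/e$.*

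**Fact 5** (Rounding and sampling)**.**

*(a) (Grötschel et al., 1988; Dyer et al., 1991.) Let a convex body in $\mathbb R^d$ be given by a membership oracle and by inner and outer balls of radii $r_1,r_2$. In time $\mathrm{poly}(d,\log(r_2/r_1))$ one can find an inner product in which it contains a unit ball and has diameter at most $4d^2$. With a further $\mathrm{poly}(1/\zeta)$ factor one can sample it uniformly, within total variation distance $\zeta$.*

*(b) (Lovász & Vempala, 2006; 2007.) Let a log-concave density on $\mathbb R^d$ have mean of norm at most $1/100$ and covariance between $I/2$ and $2I$. Given its values up to a constant factor, one can sample it within total variation distance $\zeta$ in time $\mathrm{poly}(d,1/\zeta)$.*

### 2.1 TRUNCATED STATISTICS

**Invalid weight.** Define

$$Z_S(\theta)=\int_S h\,e^{\theta^\top z}.$$

On $\Theta$ we have $Z_S(\theta)=e^{\mathcal L(\theta)}p_\theta(S)$, so $\log Z_S$ is the truncated loss of [RH]. By Hölder's inequality, $Z_S$ is log-convex.

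**Abstaining models.** For $b\ge\mathcal L(\theta)$, let $q_{\theta,b}$ have density $he^{\theta^\top z-b}$ on $X$ and put its remaining mass on a new valid point $x^*$. Its loss is $b$ and its rate is $e^{-b}Z_S(\theta)$. When $b=\mathcal L(\theta)$ it equals $p_\theta$. The other members form the extended family of [RH, Appendix D.2].

**Calls.** A call specifies a model and an integer $j\le\lceil1/\alpha\rceil$. It draws from the model and queries the oracle until it finds an invalid point or has made $j$ draws. It reports the number of draws and the invalid point, if any. This is the rejection sampler of [RH], with a cutoff and a counter.

We have no other access to $S$, so our bounds include the cost of estimating rates. As in [RH], a call takes unit time. Remark 17 treats a sampler without a counter.

## 3 THE OPTIMIZATION PROBLEM IN POWERFUL MODELS

In our notation, Definition 17 of [RH] reads as follows.

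**Definition 6** (Powerful model)**.** *The family is $\beta$-powerful if, whenever $p_\theta(S)>\beta$, there is $\theta'\in\Theta$ with $p_{\theta'}(S)=\beta$ and $Z_S(\theta')\le Z_S(\theta)$. It is powerful if this holds for every $\beta\in(0,1)$.*

Our algorithm uses a geometric form of this condition.

**Definition 7** (Separated instance)**.** *An instance is separated if some $u^*\ne0$ satisfies $u^{*\top}z(x)\le0$ for $h$-almost every $x\in S$.*

The learner does not know $u^*$. Note that $Z_S(\theta+\tau u^*)\le Z_S(\theta)$ for all $\tau\ge0$.

**Lemma 8** (Powerful means separated)**.** *Every separated instance is powerful. If $\Theta=\mathbb R^k$, the converse holds.*

*Proof.* Move from $\theta$ in the direction $u^*$ while staying in $\Theta$. The loss tends to infinity and $Z_S$ does not increase. The rate therefore tends continuously to zero, which proves the first claim.

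For the converse, assume $S$ is not null, since otherwise any $u^*$ works. There are $\theta_j$ with $Z_S(\theta_j)\le Z_S(0)$ and $p_{\theta_j}(S)\to0$. The rate is positive and continuous on $\mathbb R^k$, so $\|\theta_j\|\to\infty$. Pass to a subsequence with $\theta_j/\|\theta_j\|\to u^*$. If $u^{*\top}z>0$ on a non-null part of $S$, Fatou's lemma gives $Z_S(\theta_j)\to\infty$, a contradiction. $\square$

**Remark.** The upper bound in (2) makes $\mathcal L$ bounded on bounded subsets of $\Theta$. Since $\mathcal L$ diverges at every boundary point of $\Theta$, this forces $\Theta=\mathbb R^k$. Every instance of [RH, Theorem 16] is therefore separated. The lower bound in (2) forces quadratic growth of $\mathcal L$. This excludes any family with a bounded coordinate of $T$, including the extended family above.

Define the convex relaxation

$$b^*=\min_\theta\ \max\{\mathcal L(\theta),\ \log(Z_S(\theta)/\alpha)\}.\tag{3}$$

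The minimum exists because the sets $K_b$ are compact.

**Lemma 9** (The relaxation is exact)**.** *The least loss of an abstaining model of rate at most $\alpha$ is $b^*$. Moreover, $\mathcal L_0\le b^*\le\min\{\mathrm{OPT},\mathcal L_0+\log(1/\alpha)\}$. For separated instances, $b^*=\mathrm{OPT}$.*

*Proof.* The model $q_{\theta,b}$ is defined and feasible exactly when $b$ is at least the maximum in (3). This gives the first claim and $\mathcal L_0\le b^*\le\mathrm{OPT}$. Taking $\theta=\theta_0$ gives the other upper bound.

For a separated instance, move a minimizer of (3) along $u^*$ until its loss is $b^*$. Its invalid weight is still at most $\alpha e^{b^*}$, so its rate is at most $\alpha$. $\square$

## 4 CONCENTRATION RESULTS FOR LOGISTIC CUTS

Our update uses the log-concave function

$$\phi(r)=\frac{10}{9+e^r},\qquad\text{for which}\qquad \frac1{\phi(r)}=1+\frac{e^r-1}{10}.$$

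The next lemma holds at every scale $\sigma$, which is why no covariance assumption is needed. Its proof is in Appendix B.1.

**Lemma 10** (Smoothed Grünbaum inequality)**.** *Let $r$ have a log-concave density with variance $\sigma^2$. If $|\mathbb Er|\le\nu\sigma$ and $\nu\le1/100$, then $\mathbb E\phi(r)\le1+6\nu$.*

Let $w$ be a weight function and let $Y$ have density proportional to $w$. Call $a$ a *$\nu$-centroid* of $w$ if $|e^\top(a-\mathbb EY)|\le\nu\sqrt{\operatorname{Var}(e^\top Y)}$ for every vector $e$.

---

**Algorithm 1** Logistic cuts

**Require:** A convex body $D\subset\mathbb R^d$, a horizon $H$, and a rule assigning to each $a\in D$ a linear map $P:\mathbb R^d\to\mathbb R^k$ and a finite level that is at least $\mathcal L(Pa)$.

Set $M=3\alpha H$, $\nu=1/(100(M+1))$ and $w_0=\mathbf 1_D$. For $t=1,\dots,H$:

1. Compute a $\nu$-centroid $a_t$ of $w_{t-1}$, reusing $a_{t-1}$ if the weight has not changed.
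2. Obtain $P_t$ and the level $b_t$ from the rule, and put $\theta_t=P_ta_t$.
3. Draw $X_t\sim q_{\theta_t,b_t}$ and query it.
4. If $X_t\in S$, set $w_t(y)=w_{t-1}(y)\,\phi\big((P_ty-\theta_t)^\top z(X_t)\big)$. Otherwise set $w_t=w_{t-1}$.
5. Abort if more than $M$ invalid points have been drawn.

---

The model changes only after an invalid draw, so a run takes $O(\alpha H+1)$ calls. All the weights are log-concave. Given $\delta$, Appendix A computes points $a_t$ that always lie in $D$ and that, with probability $1-\delta$, are all $\nu$-centroids.

Write $\rho_t=e^{-b_t}Z_S(\theta_t)$ for the rate in round $t$.

**Proposition 11** (Average rate)**.** *Let $\xi\in(0,1]$ and $\rho=(1-\xi/3)\alpha$. Suppose a fixed set $G\subseteq D$ of positive volume always satisfies $e^{-b_t}Z_S(P_ty)\le\rho$ for all $y\in G$ and all $t$. If*

$$H\ge\frac{120}{\alpha\xi}\log\frac{2\operatorname{vol}D}{\delta\operatorname{vol}G},$$

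*then with probability at least $1-3\delta$, Algorithm 1 does not abort and $\frac1H\sum_t\rho_t\le(1-\xi/4)\alpha$.*

*Proof.* Condition on everything before the draw of $X_t$. For $y\in G$,

$$\begin{aligned}
\mathbb E\,\frac{w_{t-1}(y)}{w_t(y)}&=1+\frac1{10}\int_S h\,e^{\theta_t^\top z-b_t}\big(e^{(P_ty-\theta_t)^\top z}-1\big)\\
&=1+\frac{e^{-b_t}Z_S(P_ty)-\rho_t}{10}\ \le\ e^{(\rho-\rho_t)/10}.
\end{aligned}$$

Hence

$$\Phi_t=\exp\Big(\frac1{10}\sum_{s\le t}(\rho_s-\rho)\Big)\cdot\frac1{\operatorname{vol}G}\int_G\frac{dy}{w_t(y)}$$

is a nonnegative supermartingale with $\Phi_0=1$. Let $t_*\le H$ be the last round executed. By optional stopping and Markov's inequality, $\Phi_{t_*}\le1/\delta$ with probability $1-\delta$.

Suppose all the $a_t$ are $\nu$-centroids. In an update, the argument of $\phi$ is a linear function of $y-a_t$. Under the density proportional to $w_{t-1}$, it either vanishes identically or satisfies the hypothesis of Lemma 10. Therefore

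$$\int w_{t_*}\le(1+6\nu)^{M+1}\operatorname{vol}D\le2\operatorname{vol}D.$$

By Jensen's inequality, the average of $1/w_{t_*}$ over $G$ is at least $\operatorname{vol}G/(2\operatorname{vol}D)$. Combining this with $\Phi_{t_*}\le1/\delta$ gives

$$\sum_{t\le t_*}\rho_t\le\rho H+10\log\frac{2\operatorname{vol}D}{\delta\operatorname{vol}G}\le(1-\xi/4)\alpha H.$$

Finally, $\exp\big(\sum_{s\le t}(\mathbf 1_S(X_s)-2\rho_s)\big)$ is also a supermartingale, because $1+(e-1)\rho_s\le e^{2\rho_s}$. Outside one more event of probability $\delta$, the number of invalid draws is at most $2\alpha H+\log(1/\delta)\le M$. Then there is no abort and $t_*=H$. $\square$

## 5 LEARNING WITH FEW QUERIES

**Theorem 12** (Generation with few queries)**.** *In the setting of Section 2, Algorithm 2 makes*

$$N=O\Big(k\Lambda\Big(\frac1\epsilon+\log\ell\Big)+\frac1{\epsilon^2}\Big)$$

*calls, and hence $O(N/\alpha)$ invalidity queries. The implied constants are absolute. It runs in time $\mathrm{poly}(k,1/\epsilon,\ell,\log R)$. Its two versions have the following guarantees, each with probability at least $99\%$.*

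*(a) (Proper version.) If the instance is separated, it returns $\hat\theta$ with $\mathcal L(\hat\theta)\le\mathrm{OPT}+\epsilon$ and $p_{\hat\theta}(S)\le\alpha$. This covers every powerful family with $\Theta=\mathbb R^k$.*

*(b) (Abstaining version.) For every measurable $S$, it returns an abstaining model with rate at most $\alpha$ and loss at most $b^*+\epsilon\le\mathrm{OPT}+\epsilon$.*

**Roadmap of the proof.** We build a routine $\mathrm{Level}(b,\xi,\delta)$ for $\xi\le1$, $\delta\le1/10$ and $b\ge\mathcal L_0+\xi$. It returns either a model or nothing. With probability $1-7\delta$ it has two properties:

- **Soundness:** any returned model has loss at most $b$ and rate at most $\alpha$.
- **Completeness:** if $b\ge b^*+\xi$, a model is returned.

Section 5.1 produces a list of models with small average rate, and Section 5.2 selects one of them. Section 5.3 analyzes the following search over $b$.

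---

**Algorithm 2** Search for the loss budget

1. Put $d_i=(3/4)^i\ell$. Let $m$ be the least index with $d_m\le\epsilon/2$, and put $\delta_i=10^{-4}(m+1-i)^{-2}$.
2. Set $B=\mathcal L_0$.
3. For $i=0,\dots,m-1$, run $\mathrm{Level}(B+d_i/2,\ \min\{1,d_i/4\},\ \delta_i)$. If it returns nothing, increase $B$ by $d_i/4$.
4. Return the output of $\mathrm{Level}(B+\epsilon,\ \epsilon/2,\ \delta_m)$.

---

### 5.1 GENERATING FROM THE BOUNDARY

Write $K=K_b$ and set

$$\eta=\frac{\xi}{4\ell},\quad \Delta=4k^2,\quad \Gamma=\frac{3\Delta\sqrt k}{\delta},\quad H=\Big\lceil\frac{120}{\alpha\xi}\Big(k\log\frac\Gamma{\eta^2}+\log\frac2\delta\Big)\Big\rceil.$$

**Abstaining version.** Run Algorithm 1 with $D=K$, with $P_t$ the identity, and with $b_t=b$.

**Proper version.** By Fact 5(a), choose an inner product $\langle\cdot,\cdot\rangle$, with norm $|\cdot|$, in which $K$ contains a unit ball and has diameter at most $\Delta$. Draw a uniformly random unit vector. For each of its two signs $v$, run Algorithm 1 on

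$$D=K\times W,\qquad W=\{u:\ |u|\le\Gamma,\ \langle v,u\rangle\ge\Delta\}.$$

The rule is as follows. For $a_t=(\bar\theta,\bar u)\in D$ we have $|\bar u|\ge\Delta$, so $\bar\theta+\bar u$ is not in the interior of $K$. By bisection, find $\tau_t\in[0,1]$ with

$$b-\xi/4\le\mathcal L(\bar\theta+\tau_t\bar u)\le b.$$

Set $P_t(\theta,u)=\theta+\tau_tu$ and $b_t=\mathcal L(\bar\theta+\tau_t\bar u)$. The model in round $t$ is then $p_{\theta_t}$, a member of the original family.

In both versions, every model used has loss at most $b$.

**Lemma 13** (A run of small average rate)**.** *Suppose $b\ge b^*+\xi$. In the proper version, suppose also that the instance is separated. With probability at least $1-4\delta$, some run does not abort and has average rate at most $(1-\xi/4)\alpha$.*

*Proof.* Let $\theta^\circ$ minimize (3), and put $G_0=(1-\eta)\theta^\circ+\eta K\subseteq K$. The function $e^{-b}Z_S$ is at most $\alpha e^{-\xi}$ at $\theta^\circ$ and at most $1$ on $K$. By log-convexity,

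$$e^{-b}Z_S(\theta)\le(\alpha e^{-\xi})^{1-\eta}\le\alpha e^{-\xi+\eta\ell}=\alpha e^{-3\xi/4}\qquad(\theta\in G_0).\tag{4}$$

Note that $e^{-\xi/2}\le1-\xi/3$. In the abstaining version, Proposition 11 therefore applies with $G=G_0$, whose relative volume is $\eta^k$.

Now consider the proper version. A coordinate of a uniform unit vector has absolute value at most $\delta/\sqrt k$ with probability at most $\delta$. So with probability $1-\delta$, one of the two signs satisfies $\langle v,u^*\rangle\ge\delta|u^*|/\sqrt k$. Condition on such a $v$, and rescale $u^*$ so that $\langle v,u^*\rangle=2\Delta$. Then $|u^*|\le2\Delta\sqrt k/\delta$. Define

$$G=\{(\theta,u):\ \theta\in G_0,\ \ \theta+u\in G_0+u^*\}.$$

For $(\theta,u)\in G$ we have $|u-u^*|\le\eta\Delta\le\Delta$, so $u\in W$. Thus $G\subseteq D$.

We have $\operatorname{vol}G=\eta^{2k}(\operatorname{vol}K)^2$. Since $K$ contains a unit ball, $\operatorname{vol}W\le\Gamma^k\operatorname{vol}K$. Hence $\operatorname{vol}D/\operatorname{vol}G\le(\Gamma/\eta^2)^k$.

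For $(\theta,u)\in G$ and every $\tau\in[0,1]$, convexity gives $\theta+\tau u\in G_0+\tau u^*$. Moving along $u^*$ does not increase $Z_S$. By (4) and $b_t\ge b-\xi/4$,

$$e^{-b_t}Z_S(P_t(\theta,u))\le\alpha e^{-\xi/2}\le(1-\xi/3)\alpha.$$

Proposition 11 again applies. $\square$

### 5.2 FROM AN AVERAGE TO A SINGLE MODEL

Averaging the parameters would take us off the boundary, so we select one of the models instead. Each run is stored as at most $M+1$ models with their durations, so a uniformly random round is easy to sample.

**Lemma 14** (Selection)**.** *Given a list of models that can be sampled uniformly, there is a procedure with $O(\xi^{-2}\log^2(1/\delta))$ calls and the following guarantees. It returns a model of rate above $\alpha$ with probability at most $\delta$. If the average rate is at most $(1-\xi/4)\alpha$, it returns a model of rate at most $\alpha$ with probability at least $1-2\delta$.*

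The proof is in Appendix B.2.

The routine Level applies this procedure to each run that did not abort, and returns any model found. Lemmas 13 and 14 give soundness and completeness with failure probability at most $4\delta+2\delta+\delta=7\delta$. The number of calls is

$$O\Big(\frac k\xi\log\frac{k\ell}{\xi\delta}+\frac{\log^2(1/\delta)}{\xi^2}\Big).\tag{5}$$

### 5.3 PROOF OF THEOREM 12

Since $7\sum_i\delta_i<0.01$, we may assume that every invocation of Level is sound and complete. We claim that $B\le b^*\le B+d_i$ before step $i$. For $i=0$ this follows from Lemma 9.

If step $i$ returns a model, soundness and Lemma 9 give $b^*\le B+d_i/2$. If it returns nothing, completeness gives $b^*>B+d_i/4$. In both cases the claim holds for $i+1$.

At the end, $B\le b^*\le B+\epsilon/2$. The last invocation therefore returns a feasible model of loss at most $B+\epsilon\le b^*+\epsilon$. With Lemma 9, this proves (a) and (b).

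It remains to sum (5). Since $m=O(\Lambda)$, both $\log(k\ell/(\xi\delta_i))$ and $\log^2(1/\delta_i)$ are $O(\Lambda)$ in every step. There are $O(\log\ell)$ steps with $\xi=1$, and they cost $O(k\Lambda\log\ell)$ in total. Any other step $i=m-j$ has $\xi=\Omega((4/3)^j\epsilon)$. These steps cost

$$O\Big(\sum_{j\ge0}\Big[\Big(\frac34\Big)^j\frac{k\Lambda}\epsilon+\Big(\frac9{16}\Big)^j\frac{\log^2(j+2)}{\epsilon^2}\Big]\Big)=O\Big(\frac{k\Lambda}\epsilon+\frac1{\epsilon^2}\Big).$$

The running time is bounded in Appendix A. $\square$

### 5.4 CONSEQUENCES

The first consequence recovers the full conclusion of [RH, Theorem 16]. Its proof is in Appendix B.3.

**Corollary 15** (Truncated KL divergence)**.** *Suppose the family is powerful, satisfies (2), and has $p_{\theta_0}(S)>\alpha$. Put $\kappa=L/\lambda$, and let $\theta^*$ solve (1). With $\widetilde O(k\kappa\ell/\epsilon+\kappa^2\ell^2/\epsilon^2)$ calls, we obtain the guarantee of Theorem 12(a) together with $\mathrm{KL}(p^S_{\theta^*}\|p^S_{\hat\theta})\le\epsilon$. Here $p^S$ denotes $p$ conditioned on $S$.*

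Theorem 3 shows that powerfulness at the single level $\alpha$ is insufficient. It becomes sufficient once its defining inequality holds with a margin.

**Corollary 16** (Strict powerfulness at one level)**.** *Suppose that, for a known $\gamma\in[0,1)$,*

$$\mathrm{OPT}\le\mathcal L(\theta)+\gamma\log(p_\theta(S)/\alpha)\quad\text{whenever }p_\theta(S)>\alpha.$$

*Run the abstaining version with accuracy $\epsilon'=(1-\gamma)\epsilon/2$, obtaining $q_{\hat\theta,b}$. With probability $99\%$, the model $p_{\hat\theta}$ has loss at most $\mathrm{OPT}+\epsilon$ and rate at most $(1+\epsilon)\alpha$.*

*Proof.* We have $\mathcal L(\hat\theta)\le b\le\mathrm{OPT}+\epsilon'$. If $x=\log(p_{\hat\theta}(S)/\alpha)$ is positive, feasibility of $q_{\hat\theta,b}$ gives

$$\mathcal L(\hat\theta)+x\le b\le\mathcal L(\hat\theta)+\gamma x+\epsilon'.$$

Hence $x\le\epsilon/2$. $\square$

**Remark 17** (A sampler without a counter)**.** The algorithm of [RH] uses a sampler that returns only the invalid point, and it estimates rates in separate steps. Our algorithm also works with this interface.

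The successive models of Algorithm 1 depend on the invalid points but not on the waiting times. In the event of Lemma 13, one of the first $M+1$ models of some run has rate at most $(1-\xi/4)\alpha$. Before each update, apply a test that accepts rates at most $(1-\xi/4)\alpha$ and rejects rates above $\alpha$. Stop upon acceptance, or after $M+1$ tests.

At the price of one rate test per update, the sampler is then used only $O(k\Lambda(1/\epsilon+\log\ell))$ times, and only at rates above $3\alpha/4$.

## A IMPLEMENTATION DETAILS

**The bodies.** Every budget used by Algorithm 2 lies in $[\mathcal L_0+\xi,\mathcal L_0+2\ell]$. Hence $K$ lies between the Euclidean balls of radii $\xi/R$ and $R$ around $\theta_0$. The body $W$ contains the $|\cdot|$-unit ball around $2\Delta v$. So Fact 5(a) applies to both $K$ and $D$.

**The boundary point.** Start from $\tau_-=0$ and $\tau_+=1$, and bisect while keeping the loss at most $b$ at $\tau_-$ and at least $b$ at $\tau_+$. The segment from $\bar\theta+\tau_-\bar u$ to a boundary crossing lies in $K$, where $\mathcal L$ is $R$-Lipschitz. Also $\|\bar u\|\le\Gamma R$. After $O(\log(\Gamma R/\xi))$ steps we may therefore take $\tau_t=\tau_-$.

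**The centroids.** Let $\pi_j$ be the normalized weight after $j$ updates. We maintain a $\nu$-centroid of $\pi_j$, together with an affine map under which $\pi_j$ satisfies the hypothesis of Fact 5(b). By Fact 4 and Chebyshev's inequality, the empirical mean and covariance of $\mathrm{poly}(k,M,1/\delta)$ samples provide both, except with probability $\delta/(2M+4)$.

Fact 5(a) supplies the samples for $\pi_0$. To sample $\pi_{j+1}\propto\pi_j\cdot\phi(r)$, draw $y\sim\pi_j$ by Fact 5(b) and accept it with probability $0.9\,\phi(r(y))\le1$. By Fact 4, $\pi_j(r\le0)\ge1/e-\nu\ge1/3$, so the acceptance probability is at least $0.3$. Once the new affine map is known, Fact 5(b) samples $\pi_{j+1}$ directly. Thus rejection costs do not compound across updates.

Choose inverse-polynomial sampling errors and logarithmic cutoffs for the rejection loops. All samples can then be coupled with exact ones, except with probability $\delta/2$. Replace any estimate outside $D$ by a fixed point of $D$. None of these steps queries $S$. Since $M$ and $1/\delta$ are polynomial in $k$, $1/\epsilon$ and $\ell$, the running time in Theorem 12 follows.

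## B OMITTED PROOFS

### B.1 THE PROOF OF LEMMA 10

Put $\chi=10(1-\phi)$. Let $r_\pm$ be the positive and negative parts of $r$, and let $m_\pm=\mathbb Er_\pm$. By Fact 4, for $s\ge0$,

$$\mathbb P[r>s]\ge\frac1e-\nu-\frac s\sigma\ge\frac13-\frac s\sigma.$$

Integrating gives $m_+\ge\sigma/18$. Hence $m_-=m_+-\mathbb Er\le(1+18\nu)m_+$.

**The positive part.** The function $\chi$ is increasing, convex up to $\log9$, and concave afterwards. It satisfies $\chi(0)=0$, $\chi'(0)=1$ and $\chi(9)>9$. Therefore $\chi(s)\ge\min\{s,9\}$ for $s\ge0$.

The function $U(s)=\mathbb E(r-s)_+$ is an iterated tail integral of the density, so it is log-concave. Since $U(0)=m_+$ and $U'(0)\le-1/3$,

$$U(9)\le m_+e^{-3/m_+}\le\frac{m_+}{1+3/m_+}.$$

It follows that

$$\mathbb E\chi(r_+)\ge m_+-U(9)\ge\frac{3m_+}{3+m_+}.$$

**The negative part.** For $s>0$, the inequality $\coth(s/2)\ge2/s$ gives

$$\frac1{|\chi(-s)|}=\frac1{1-e^{-s}}-\frac1{10}\ge\frac1s+\frac12-\frac1{10}\ge\frac1s+\frac13.$$

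By Jensen's inequality on $(-\infty,0]$,

$$\mathbb E\chi(-r_-)\ge\chi(-m_-)\ge-\frac{3m_-}{3+m_-}\ge-(1+18\nu)\frac{3m_+}{3+m_+}.$$

Since $\chi(r)=\chi(r_+)+\chi(-r_-)$, adding the two bounds gives $\mathbb E\chi(r)\ge-54\nu$. Thus $\mathbb E\phi(r)\le1+5.4\nu$. $\square$

### B.2 THE PROOF OF LEMMA 14

For each $j\ge0$ with $y_j:=2^j\xi/8\le1$, draw $n_j=\lceil3^{j+1}\log(1/\delta)\rceil$ models from the list. Test each of them with

$$s_j=\Big\lceil\frac8{\alpha y_j^2}\log\frac{2^{j+1}n_j}\delta\Big\rceil$$

draws. Accept the model if at most $(1-y_j/2)\alpha s_j$ draws are invalid, and stop the test as soon as this count is exceeded. Return any accepted model.

Say that a test errs if it accepts a rate above $\alpha$ or rejects a rate at most $(1-y_j)\alpha$. By the Chernoff and Bernstein bounds, this has probability at most $e^{-y_j^2\alpha s_j/8}\le\delta2^{-j-1}/n_j$. So with probability $1-\delta$ no test errs.

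Let $Y=1-\rho/\alpha$, where $\rho$ is the rate of a uniformly chosen model, and suppose $\mathbb EY\ge\xi/4$. Since $Y\le1$, we have $Y\le y_0+\sum_jy_j\mathbf 1\{Y\ge y_j\}$. If $\mathbb P[Y\ge y_j]<3^{-j-1}$ for every $j$, then

$$\mathbb EY<\frac\xi8\Big(1+\frac13\sum_{j\ge0}(2/3)^j\Big)=\frac\xi4,$$

a contradiction. So some $j$ has $\mathbb P[Y\ge y_j]\ge3^{-j-1}$. With probability $1-\delta$, one of the $n_j$ models drawn at that scale has $Y\ge y_j$. It is accepted unless its test errs.

A test takes $O(\alpha s_j)$ calls. The total is

$$O\Big(\xi^{-2}\log(1/\delta)\sum_j(3/4)^j\big(j+\log(1/\delta)\big)\Big)=O\big(\xi^{-2}\log^2(1/\delta)\big).\qquad\square$$

### B.3 THE PROOF OF COROLLARY 15

Apply Theorem 12(a) with accuracy $\epsilon'=\epsilon/(16\kappa\ell)$, and put $g=\log(Z_S/\alpha)$.

The constraint is tight at $\theta^*$, since otherwise $\theta^*$ would be a local minimizer of $\mathcal L$ and so would equal $\theta_0$. Thus $g(\theta^*)=\mathcal L(\theta^*)=\mathrm{OPT}$. By Lemma 9, $\theta^*$ minimizes $\max\{\mathcal L,g\}$. Hence $(1-s)\nabla\mathcal L(\theta^*)+s\nabla g(\theta^*)=0$ for some $s\in[0,1]$.

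The Bregman divergences of $\mathcal L$ and $g$ are KL divergences. Feasibility gives $g(\hat\theta)\le\mathcal L(\hat\theta)\le\mathrm{OPT}+\epsilon'$. Therefore

$$(1-s)\,\mathrm{KL}(p_{\theta^*}\|p_{\hat\theta})+s\,\mathrm{KL}(p^S_{\theta^*}\|p^S_{\hat\theta})\le\epsilon'.$$

If $s\ge1/2$, we are done. Otherwise strong convexity gives $L\|\hat\theta-\theta^*\|^2\le4\kappa\epsilon'=\epsilon/(4\ell)$. For $\theta$ on the segment from $\theta^*$ to $\hat\theta$, Cauchy–Schwarz and (2) give

$$\alpha^2\le p_\theta(S)\,e^{\mathcal L(2\theta^*-\theta)-2\mathcal L(\theta^*)+\mathcal L(\theta)}\le e\,p_\theta(S).$$

For a unit vector $u$, let $Y=u^\top(T-\mathbb E_{p_\theta}T)$. By (2), $\mathbb E_{p_\theta}e^{tY}\le e^{Lt^2/2}$ for all $t$. Averaging over $t\sim\mathcal N(0,1/(2L))$ gives $\mathbb E_{p_\theta}e^{Y^2/(4L)}\le\sqrt2$. By Jensen's inequality,

$$\mathbb E_{p^S_\theta}Y^2\le4L\log\frac{\sqrt2}{p_\theta(S)}\le8L\ell.$$

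So $\nabla^2g\preceq8L\ell\,I$ along the segment, and $\mathrm{KL}(p^S_{\theta^*}\|p^S_{\hat\theta})\le4L\ell\|\hat\theta-\theta^*\|^2\le\epsilon$. $\square$

## C PROOF OF THEOREM 2

Here $\mathcal L(\theta)=\|\theta\|^2/2$, and every allowed instance is separated with $u^*=e_1$. Put $d=k-1$, and write $x=(a,y)$ and $\theta=(\theta_1,\theta')$ in $\mathbb R\times\mathbb R^d$. Throughout, $\alpha$ and $\epsilon$ are below a small absolute constant.

**An ideal constraint.** Let $\psi(t)=-\log\mathbb P[\mathcal N(t,1)<0]$. Then $\psi(0)=\log2$ and $\psi'(0)=\sqrt{2/\pi}$. Also $0\le\psi''\le1$, because $\psi$ is convex and $1-\psi''$ is the variance of a truncated Gaussian. Hence $0.79\le\psi'\le1.3$ on $[0,1/2]$.

For $t\in[1/4,1/2]$ and $v\in\mathbb R^d$, define

$$s_t=\frac t{\psi'(t)}\in\Big[\frac16,\frac23\Big],\qquad \Psi_v(\theta)=\psi(\theta_1)+v^\top\theta',\qquad \theta^{t,v}=(t,s_tv).$$

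The function $\mathcal L-s_t\Psi_v$ is $\frac13$-strongly convex and is minimized at $\theta^{t,v}$. We use finitely many pairs $(t,v)$. In each, either $v=0$, or $\|v\|=120\sqrt\epsilon$ and $k\ge1/\epsilon$.

**A random hallucination set.** If $\|y\|^2\le4k$, let $c_v(y)$ be $v^\top y$ clipped to $[-1,1]$. Otherwise let $c_v(y)=0$. Put

$$f_{t,v}(a,y)=\alpha\,\mathbf 1\{a<0\}\exp\Big(\Psi_v(\theta^{t,v})-\tfrac12\|v\|^2-c_v(y)\Big).$$

On $\{a<0\}$ this lies in $[\alpha/2,11\alpha]$.

If $c_v(y)$ were replaced by $v^\top y$, the $p_\theta$-expectation of $f_{t,v}$ would be exactly $\alpha\exp(\Psi_v(\theta^{t,v})-\Psi_v(\theta))$. For $\|\theta\|\le2$, the two exponents differ with probability $e^{-\Omega(1/\epsilon)}$. By Cauchy–Schwarz, the logarithm of the expectation changes by at most $\epsilon/2$.

Partition $\{a<0\}$ into cubes of side $\zeta$. Form $S$ by including each cube independently, with probability equal to $f_{t,v}$ at its center. For fixed $\theta$, as $\zeta\to0$, the mean of $p_\theta(S)$ tends to $\mathbb E_{p_\theta}f_{t,v}$. Its variance is at most the largest mass of a cube, which tends to zero. The maps $\theta\mapsto p_\theta(S)$ are $1$-Lipschitz, so the convergence in probability is uniform on bounded sets. For small enough $\zeta$, with probability $0.99$,

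$$\Big|\log\frac{p_\theta(S)}\alpha-\Psi_v(\theta^{t,v})+\Psi_v(\theta)\Big|\le\epsilon\qquad\text{for all }\|\theta\|\le2.\tag{6}$$

**What a correct output reveals.** Under (6), the point $\theta^{t,v}+2\epsilon e_1$ is feasible, so $\mathrm{OPT}\le\mathcal L(\theta^{t,v})+2\epsilon$. A correct output then has norm at most $2$, so (6) applies to it. With probability at least $0.74$, the output therefore satisfies

$$\mathcal L(\hat\theta)\le\mathcal L(\theta^{t,v})+3\epsilon,\qquad\Psi_v(\hat\theta)\ge\Psi_v(\theta^{t,v})-2\epsilon.\tag{7}$$

By strong convexity of $\mathcal L-s_t\Psi_v$, (7) implies

$$\|\hat\theta-\theta^{t,v}\|^2\le30\epsilon.\tag{8}$$

**What a query reveals.** The first query in a cube returns an independent Bernoulli variable. All other queries carry no information. For $f,f'\in[\alpha/2,11\alpha]$,

$$\mathrm{KL}(\mathrm{Ber}(f)\|\mathrm{Ber}(f'))\le\frac{(f-f')^2}{f'(1-f')}\le484\,\alpha\log^2(f/f').\tag{9}$$

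**The term $1/(\alpha\epsilon^2)$.** Take $v=0$, and compare $t=1/4$ with $t'=1/4+20\epsilon$. For $t$, the first inequality of (7) gives $\hat\theta_1\le1/4+12\epsilon$. For $t'$, the second gives $\hat\theta_1\ge1/4+17\epsilon$. The two laws of the transcript are thus at total variation distance at least $0.48$.

By (9) and the chain rule, their KL divergence is at most $484\,Q\alpha(26\epsilon)^2$. Pinsker's inequality gives $Q=\Omega(1/(\alpha\epsilon^2))$. This proves the theorem when $k<1/\epsilon$.

**The term $k/(\alpha\epsilon)$.** Suppose $k\ge1/\epsilon$. We use Assouad's method. Take $t=1/4$ and $v=120\sqrt{\epsilon/d}\;\sigma$, with $\sigma$ uniform in $\{\pm1\}^d$. Estimate $\sigma$ by the signs of $\hat\theta'$. Each wrong sign contributes at least $400\epsilon/d$ to the left side of (8). The expected fraction of wrong signs is therefore at most $30/400+0.26<0.34$.

Let $\mathbb P_\sigma$ be the law of the transcript, and let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ flipped. Any estimator has expected error fraction at least

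$$\tfrac12\Big(1-\operatorname{avg}_{\sigma,i}\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^{(i)}})\Big).$$

So the average distance is at least $0.32$. By Pinsker's and Jensen's inequalities, the average of $\sum_i\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{(i)}})$ over $\sigma$ is $\Omega(d)$.

On the other hand, $\Psi_v(\theta^{t,v})$ and $\|v\|$ do not depend on $\sigma$. Flipping coordinate $i$ changes $\log f_{t,v}$ by at most $2|v_iy_i|$, and changes nothing if $\|y\|^2>4k$. The squares of these changes sum to at most $16k\|v\|^2/d=O(\epsilon)$. By (9) and the chain rule,

$$\sum_i\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{(i)}})=O(Q\alpha\epsilon).$$

Hence $Q=\Omega(k/(\alpha\epsilon))$. $\square$

## D PROOF OF THEOREM 3

For case 1, take $J=\infty$. For case 2, take an integer $J\ge\max\{40,10/\beta_0\}$. The domain consists of the points below, where $\sigma$ ranges over $\{\pm1\}^k$. Only validity depends on the hidden vector $\sigma^*\in\{\pm1\}^k$.

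| Point | $T$ | $h$ | Invalid |
|---|---|---|---|
| $x_+$ (the only data point) | $0$ | $1$ | never |
| $x_-$ | $0$ | $9$ | always |
| $(\sigma,0)$ | $\sigma/k$ | $2^{-k}$ | iff $\sigma=-\sigma^*$ |
| $(\sigma,j)$, for integers $1\le j\le J$ | $3kj\sigma$ | $e^{-3k^2j}$ | iff $\sigma\ne\sigma^*$ |

The family is minimal, and $\theta_0=0$ by symmetry. For $J=\infty$ we have $\Theta=\{\|\theta\|_1<k\}$. Writing $A_\sigma(\theta)=\sum_{j=1}^Je^{3kj(\theta^\top\sigma-k)}$, we get

$$Z_S(\theta)=9+2^{-k}e^{-\theta^\top\sigma^*/k}+\sum_{\sigma\ne\sigma^*}A_\sigma(\theta).$$

**The promise holds.** For $\sigma\ne\sigma^*$ we have $\sigma^\top\sigma^*\le k-2$. So $Z_S$ is finite and smooth near $\sigma^*$, and both $Z_S(\sigma^*)$ and $Z_S(0)$ are at most $10$.

The function $Z_S$ is invariant under the signed permutations that fix $\sigma^*$, so $\nabla Z_S(\sigma^*)$ is a multiple of $\sigma^*$. The multiple is negative, because

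$$\sigma^{*\top}\nabla Z_S(\sigma^*)\le-\frac{2^{-k}}e+2^k\sum_{j\ge1}3k^2je^{-6kj}\le-\frac{2^{-k}}e+6k^22^ke^{-6k}<0.$$

By convexity, $Z_S(\theta)\ge Z_S(\sigma^*)$ whenever $\theta^\top\sigma^*\le k$. For $J=\infty$ this covers all of $\Theta$. For finite $J$, any $\theta$ with $\theta^\top\sigma^*\ge k$ has $A_{\sigma^*}(\theta)\ge J$, and hence rate at most $Z_S(\theta)/J$.

Now let $\beta>0$ satisfy $\beta\ge10/J$, and suppose $p_\theta(S)>\beta$. By the preceding paragraph, $Z_S(\theta)\ge Z_S(\sigma^*)$ in every case. So $Z_S\le Z_S(\theta)$ on the segment from $\theta$ to $\sigma^*$. Along that segment the rate ends at a value at most $10/J$ if $J$ is finite, and tends to zero if $J=\infty$. It therefore takes the value $\beta$. Thus the family is $\beta$-powerful.

**A solution reveals $\sigma^*$.** The rate at $\theta=0$ exceeds $1/4$. Powerfulness at level $1/4$ gives $e^{\mathrm{OPT}}\le4Z_S(0)\le40$.

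Let $\hat\theta$ have loss at most $\mathrm{OPT}+1<5$ and rate at most $1/3$. The points $(\sigma,1)$ show that $3k(\|\hat\theta\|_1-k)\le5$, so $\|\hat\theta\|_1\le2k$. The point $x_+$ and the points $(\sigma,0)$ then have total unnormalized weight at most $1+e^2<9$.

Since the rate is at most $1/3$, the valid weight is at least $2Z_S(\hat\theta)$. Hence

$$A_{\sigma^*}(\hat\theta)\ge2Z_S(\hat\theta)-9\ge Z_S(\hat\theta)>A_\sigma(\hat\theta)\qquad\text{for all }\sigma\ne\sigma^*.$$

So $\sigma^*$ is the unique maximizer of $\hat\theta^\top\sigma$, which means $\sigma^*=\operatorname{sign}(\hat\theta)$.

Each query tests whether $\sigma^*$ equals at most one candidate. For uniformly random $\sigma^*$, an algorithm with $Q$ queries thus succeeds with probability at most $(Q+1)2^{-k}$. Success with probability $3/4$ requires $Q\ge\frac34\,2^k-1\ge2^{k-1}$. $\square$
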